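# Consistency of Adversarial Bipartite Matching from Two Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

The adversarial loss for bipartite matching comes with a Fisher consistency guarantee (Fathony et al., 2018a). Existing proofs rely on subdifferential calculus or conjugate duality. We give a proof that uses only the fact that an average lies between a minimum and a maximum. It covers every risk minimizer, ties between optimal matchings, and additive potentials. The original proof assumes, although the theorem statements do not, that every permutation has positive probability. We need this only for the Bayes optimal permutations, and we show that the guarantee is false if positivity is dropped altogether.

## 1 Introduction

Why should potentials trained against a worst-case adversary give the highest score to the best matching? The main theorem of Fathony et al. (2018a) says that they do under ideal learning conditions. It has three parts: a unique Bayes optimal matching (their Theorem 1), several such matchings (Theorem 2), and potentials that are sums over edges (Theorem 3). We ask two things of a proof:

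- **Simplicity:** it should work directly from the definition of the loss; and
- **Completeness:** it should control the highest-scoring matchings of every risk minimizer, since training may return any of them.

The original proof treats every minimizer, but needs the minimax theorem and two rounds of first-order optimality conditions. Shorter arguments use conjugate duality, and either exhibit one good minimizer or analyze a different prediction rule. Section 2 reviews both approaches.

We derive all three parts from the equality cases of two averaging inequalities. The proof uses no minimax theorem, subgradient, conjugate, or separation argument.

One qualification is unavoidable. Read for arbitrary distributions, the published claims about *every* minimizer are false (Section 4). We prove Theorems 1 and 2 under weaker hypotheses than the original proofs use, and with converses. We then transfer the guarantees to additive potentials, where the original proof only exhibits one consistent minimizer.

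## 2 Previous Consistency Arguments

### 2.1 Matching Task and Adversarial Loss

Let $\Pi$ be the set of permutations of $[n]$, and $\Delta$ the set of distributions on $\Pi$. Fix an input $x$. We write $d\in\Delta$ for the true distribution $P(\cdot\mid x)$, and $f:\Pi\to\mathbb R$ for the potential $f(x,\cdot)$. A randomized prediction $p\in\Delta$ has loss

$$\ell_p(\pi)=\sum_{\sigma\in\Pi}p(\sigma)\,\mathrm{loss}(\sigma,\pi)$$

against the ground truth $\pi$. For a deterministic prediction $\sigma$, we write $\ell_\sigma=\mathrm{loss}(\sigma,\cdot)$. The main example is the **Hamming loss**, $\mathrm{loss}(\sigma,\pi)=\sum_i 1(\sigma_i\ne\pi_i)$.

The **adversarial permutation loss** is defined as

$$AL_f(\pi)=\min_{p\in\Delta}\max_{q\in\Delta}\ \mathbb E_{\hat\pi\sim p,\,\check\pi\sim q}\big[\mathrm{loss}(\hat\pi,\check\pi)+f(\check\pi)-f(\pi)\big].$$

The largest average of $f+\ell_p$ is its largest value, so the surrogate risk is

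$$R(f)\triangleq\mathbb E_d[AL_f]=\min_{p\in\Delta}\ \max_{\pi\in\Pi}\,(f+\ell_p)(\pi)-\mathbb E_d[f].\tag{1}$$

The minimum is attained, by continuity on the compact set $\Delta$. We call any $p$ attaining it an *optimal strategy for $f$*.

### 2.2 Bayes Optimality and Fisher Consistency

The expected loss of predicting $\sigma$ is $r(\sigma)=\mathbb E_d[\ell_\sigma]$. Let $r^\diamond=\min r$, let $\Pi^\diamond=\operatorname{argmin} r$ be the **Bayes optimal** set, and let $\Delta^\diamond$ be the set of distributions supported in $\Pi^\diamond$. Let $\mathcal F^*$ be the set of minimizers of $R$. The adversarial loss is **Fisher consistent at $d$** if

$$\operatorname*{argmax}_\pi f(\pi)\subseteq\Pi^\diamond\quad\text{for every } f\in\mathcal F^*.\tag{2}$$

This is Eq. (16) of Fathony et al. (2018a).

### 2.3 Subgradient Approach

Fathony et al. (2018a) first exchange the two players by minimax duality. A zero subgradient of $R$ at a minimizer $f$ then shows that $d$ is an optimal strategy for the adversary. Next, the first-order condition for the adversary's problem shows that $f+\ell_{\pi^\diamond}$ is constant when $\Pi^\diamond=\{\pi^\diamond\}$. They call this the *loss reflective property*; it extends an observation of Fathony et al. (2017). Ties require a further subdifferential computation. Fathony et al. (2018b) extend the analysis to asymmetric losses and to predictions read from the predictor's strategy.

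The step that yields a constant function assumes $d(\pi)>0$ for all $\pi\in\Pi$. This assumption appears after Eqs. (26) and (28) of Fathony et al. (2018a).

### 2.4 Conjugate Duality Approach

By minimax duality, the first term of Eq. (1) is the convex conjugate of the negative Bayes risk. Fenchel duality then gives $\min R=r^\diamond$ and shows that $-\ell_\sigma$ is a minimizer for each $\sigma\in\Pi^\diamond$ (see Duchi et al., 2018; Finocchiaro et al., 2019; Nowak-Vila et al., 2020; 2022). This argument is brief, but it leaves the other minimizers in Eq. (2) unexamined. Nowak-Vila et al. (2020) reach those through a separate comparison inequality, which assumes a uniform lower bound on the probabilities of optimal outputs.

The closest work to our argument is that of Cao et al. (2025). For a wider family of surrogates, they use infimal convolution to split the excess risk into a Fenchel–Young term and the excess loss of a mixture $p$. They discard the first term and predict from $p$. The two gaps in Eq. (3) below are these two terms, specialized to the adversarial loss. We obtain them without conjugates and keep the first one, because it is the term that controls $\operatorname{argmax} f$.

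## 3 Approach

We leave the players in their given order and let the adversary play the true distribution. This is the easy direction of duality, familiar from robust Bayes theory (Topsøe, 1979; Grünwald & Dawid, 2004). We then read off the equality cases, as in complementary slackness.

### 3.1 Two Averages

**Lemma 1.** *For any loss and any $d$, we have $\min R=r^\diamond$, and $-\ell_\alpha\in\mathcal F^*$ for all $\alpha\in\Delta^\diamond$. If $f\in\mathcal F^*$ and $p$ is an optimal strategy for $f$, then $p\in\Delta^\diamond$ and every $\pi$ with $d(\pi)>0$ maximizes $f+\ell_p$.*

*Proof.* For any $f$ with optimal strategy $p$,

$$R(f)=\max_\pi\,(f+\ell_p)(\pi)-\mathbb E_d[f]\ \overset{\text{(i)}}{\ge}\ \mathbb E_d[\ell_p]=\mathbb E_p[r]\ \overset{\text{(ii)}}{\ge}\ r^\diamond.\tag{3}$$

The two steps are as follows:

(i) The maximum of $f+\ell_p$ is at least its $d$-average. Equality holds exactly when every $\pi$ with $d(\pi)>0$ attains the maximum.

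(ii) The $p$-average of $r$ is at least its minimum. Equality holds exactly when $p\in\Delta^\diamond$.

For $\alpha\in\Delta^\diamond$, substituting $p=\alpha$ in Eq. (1) gives $R(-\ell_\alpha)\le\mathbb E_d[\ell_\alpha]=r^\diamond$. So $-\ell_\alpha$ is a minimizer, the minimum is $r^\diamond$, and both steps are equalities for every minimizer. □

### 3.2 Consistency Analysis

Our only assumption on the loss is

$$\mathrm{loss}(\sigma,\sigma)<\mathrm{loss}(\sigma,\pi)\quad\text{for all }\pi\ne\sigma,\tag{4}$$

that is, $\operatorname{argmin}\ell_\sigma=\{\sigma\}$. Theorem 1 treats a unique Bayes optimal permutation, and Theorem 2 allows ties. The numbering matches that of Fathony et al. (2018a).

**Theorem 1.** *Assume Eq. (4) and $\Pi^\diamond=\{\pi^\diamond\}$. The adversarial loss is Fisher consistent at $d$ if and only if $d(\pi^\diamond)>0$.*

**Theorem 2.** *Assume Eq. (4).*

*(a) For every $d$ and every $\sigma\in\Pi^\diamond$, some $f\in\mathcal F^*$ has $\operatorname{argmax} f=\{\sigma\}$.*

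*(b) Let $d$ be positive on $\Pi^\diamond$. The adversarial loss is Fisher consistent at $d$ if and only if*

$$\operatorname{argmin}\ell_\alpha\subseteq\Pi^\diamond\quad\text{for all }\alpha\in\Delta^\diamond.\tag{5}$$

The original assumptions on the loss amount to Eq. (4) together with symmetry. Eq. (5) is the hypothesis of the original Theorem 2(b).

*Proof of Theorem 2.* By Lemma 1, $-\ell_\alpha\in\mathcal F^*$ for all $\alpha\in\Delta^\diamond$. This shows that Eq. (5) is necessary. Taking $\alpha$ to be the point mass at $\sigma$ gives (a).

Now assume Eq. (5). Let $f\in\mathcal F^*$ have optimal strategy $p$, let $\pi$ maximize $f$, and let $\sigma$ minimize $\ell_p$. Lemma 1 gives $p\in\Delta^\diamond$, so $\sigma\in\Pi^\diamond$ and $d(\sigma)>0$. By Lemma 1 again, $\sigma$ maximizes $f+\ell_p$. Therefore

$$\ell_p(\pi)-\ell_p(\sigma)\le f(\sigma)-f(\pi)\le0,$$

and $\pi\in\operatorname{argmin}\ell_p\subseteq\Pi^\diamond$. □

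*Proof of Theorem 1.* Here Eq. (5) follows from Eq. (4), so Theorem 2(b) applies when $d(\pi^\diamond)>0$. If $d(\pi^\diamond)=0$, take any $f\in\mathcal F^*$ and lower $f(\pi^\diamond)$ until $\pi^\diamond$ is not a maximizer. This cannot increase Eq. (1), so the result is a minimizer that violates Eq. (2). □

Efficient prediction uses *additive* potentials, $f(\pi)=\sum_i g_i(\pi_i)$ with arbitrary functions $g_i$. Let $\mathcal F^*_{\rm add}$ be the set of minimizers of $R$ within this class.

**Theorem 3.** *For the Hamming loss, Theorem 2 and the "if" part of Theorem 1 hold with $\mathcal F^*_{\rm add}$ in place of $\mathcal F^*$.*

*Proof.* Each $-\ell_\alpha$ is additive, with $g_i(j)=-\Pr_{\sigma\sim\alpha}(\sigma_i\ne j)$. By Lemma 1,

$$\{-\ell_\alpha:\alpha\in\Delta^\diamond\}\subseteq\mathcal F^*_{\rm add}\subseteq\mathcal F^*.$$

The first inclusion gives part (a) and the necessity of Eq. (5). The second gives the guarantees for every minimizer. □

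For a point mass $\alpha$, this choice of $g_i$ is the one made by Fathony et al. (2018a).

**Measurable potentials.** Fixing $x$ loses nothing. Let $\sigma(x)$ be the first Bayes optimal permutation in a fixed ordering of $\Pi$. The potential $-\ell_{\sigma(x)}$ is measurable, is additive for the Hamming loss, and attains the bound in Eq. (3) at every $x$. Hence a measurable potential minimizes the population risk exactly when it minimizes $R$ at almost every $x$.

## 4 Evaluation of the Hypotheses

We now show that neither positivity nor Eq. (5) can be omitted, even for the Hamming loss with additive potentials. Fei & Luo (2026) found failures of both kinds, at the boundary and at full support, for the structured SVM. Our first example shares the design of their star example, whose optimal center has zero probability.

### 4.1 Setup

Take $n=5$ and the Hamming loss. Let $e$ be the identity, let $\tau_j$ swap $1$ and $j$, and let $u$ be uniform on $\tau_2,\dots,\tau_5$. Then $\ell_u(\pi)=5-\sum_iU_{i,\pi_i}$, with $U$ as in Table 1.

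*Table 1.* The marginals $U_{i,j}=\Pr_{\sigma\sim u}(\sigma_i=j)$.

| | $j=1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|
| $i=1$ | 0 | 1/4 | 1/4 | 1/4 | 1/4 |
| $2$ | 1/4 | 3/4 | 0 | 0 | 0 |
| $3$ | 1/4 | 0 | 3/4 | 0 | 0 |
| $4$ | 1/4 | 0 | 0 | 3/4 | 0 |
| $5$ | 1/4 | 0 | 0 | 0 | 3/4 |

A permutation other than $e$ uses at most three entries equal to $3/4$ and at most two equal to $1/4$. Thus

$$\ell_u(e)=2,\qquad \ell_u(\pi)\ge 9/4\quad\text{for }\pi\ne e.\tag{6}$$

### 4.2 Results

**A unique optimum with zero probability.** Let $d=u$. The Hamming loss is symmetric, so $r=\ell_u$, $\Pi^\diamond=\{e\}$, and $r^\diamond=2$. Consider the additive potential

$$f(\pi)=-\ell_e(\pi)-3\cdot1(\pi_1=1).$$

It equals $-2$ at each $\tau_j$ and is at most $-3$ elsewhere. Taking $p$ to be the point mass at $e$ in Eq. (1) gives $R(f)\le0+2$. So $f\in\mathcal F^*_{\rm add}$, yet none of its maximizers is Bayes optimal.

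The original Theorems 1, 2(b), and 3 therefore fail if read as asserting Eq. (2) without a positivity assumption. The same applies to the remark of Nowak-Vila et al. (2022) that argmax prediction is always consistent for this loss.

**Ties at full support.** Let $d(\pi)=1/216$ for the 24 permutations with $\pi_1=1$, and $d(\pi)=2/216$ for the other 96. Then

$$216\,r(\sigma)=2\sum_{\pi}\mathrm{loss}(\sigma,\pi)-\sum_{\pi:\,\pi_1=1}\mathrm{loss}(\sigma,\pi).$$

The first sum is $120\cdot4$ for every $\sigma$. The second is $24\cdot3$ if $\sigma_1=1$, and $24\,(2+3\cdot\frac34)$ otherwise. Hence $\Pi^\diamond=\{\sigma:\sigma_1\ne1\}$ and $u\in\Delta^\diamond$. By Lemma 1, the additive potential $-\ell_u$ minimizes $R$. By Eq. (6), its only maximizer is $e\notin\Pi^\diamond$.

So Theorem 3 needs Eq. (5) in the presence of ties, even when every permutation has positive probability.

## 5 Conclusions and Future Work

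The consistency theorems for adversarial bipartite matching follow from the two equality cases of Eq. (3). One places the predictor's strategy on the Bayes optimal set, and the other constrains the maximizers of the potential. The argument also identifies the exact positivity condition when the optimum is unique; Appendix A does the same for additive potentials. A remaining question is to describe combinatorially the tied sets of matchings that satisfy Eq. (5) under the Hamming loss.

## Appendix A. Exact Positivity Condition for Additive Potentials

This refinement is not needed for Theorems 1–3. It uses the theorem of Birkhoff (1946): every nonnegative square matrix with unit row and column sums is a convex combination of permutation matrices. The idea of changing $d$ while keeping its marginals appears in Nowak-Vila et al. (2020).

**Proposition 1.** *For the Hamming loss, suppose $\Pi^\diamond=\{\pi^\diamond\}$, and let $D_{i,j}=\Pr_{\pi\sim d}(\pi_i=j)$. Every $f\in\mathcal F^*_{\rm add}$ has $\operatorname{argmax} f=\{\pi^\diamond\}$ if and only if $D_{i,\pi^\diamond_i}>0$ for all $i$.*

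*Proof.* Suppose these entries are positive, and choose $0<\varepsilon<\min_iD_{i,\pi_i^\diamond}$. Let $Y$ be the permutation matrix of $\pi^\diamond$. By Birkhoff's theorem, $(D-\varepsilon Y)/(1-\varepsilon)$ is the marginal matrix of some distribution. Mix that distribution with the point mass at $\pi^\diamond$, using weights $1-\varepsilon$ and $\varepsilon$. The result $d'$ has marginals $D$ and satisfies $d'(\pi^\diamond)>0$. Both $r$ and the restriction of $R$ to additive potentials depend on the distribution only through $D$. Theorem 3 applied to $d'$ therefore gives the claim.

Conversely, suppose $D_{i,\pi_i^\diamond}=0$, and consider the additive potential

$$f(\pi)=-\ell_{\pi^\diamond}(\pi)-(n+1)\,1(\pi_i=\pi_i^\diamond).$$

It is at most $-\ell_{\pi^\diamond}$ everywhere and equals it on the support of $d$. By Eq. (1), $R(f)\le r^\diamond$, so $f\in\mathcal F^*_{\rm add}$. However, $f(\pi^\diamond)=-(n+1)$, while $f\ge-n$ on the support of $d$. Thus $\pi^\diamond$ does not maximize $f$. □
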